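\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\MMD}{\mathsf{MMD}}
\newcommand{\UD}{\mathsf{UD}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\osc}{osc}

\title{A Short Proof of the Estimation Rate for\\
Cycle Consistent Probability Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

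\begin{document}
\maketitle

\begin{abstract}
The generalized maximum mean discrepancy (GMMD) compares distributions on
different spaces through a pair of approximately inverse maps. Zhang, Mroueh,
Goldfeld, and Sriperumbudur bounded the error of its plugin estimator by
entropy integrals of the two classes of maps. We give a short proof of this
bound from first principles, under the same hypotheses. After the two samples
are pooled, every error term is controlled by the integral of a bounded
function of two variables against a random signed measure. One count of
repeated indices and one chaining argument then handle all the terms. No
symmetrization, decoupling, or Rademacher chaos is needed, and no theorem on
empirical processes is quoted. The proof also determines the constant in the
bound. It is universal, as originally stated, when the classes contain the
constant maps. For general classes it cannot be universal, and we find its
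optimal order.
\end{abstract}

\section{Introduction}

Matching shapes, or aligning word embeddings, requires comparing distributions
that do not share a sample space. The Gromov-Wasserstein distance
\citep{memoli} does so by optimizing over couplings. \citet{zhang} optimize
instead over two maps, one in each direction, which can afterwards be applied
to new data. Their divergence, the GMMD, charges the maps for distorting
distances and uses maximum mean discrepancies (MMDs) to penalize mismatched
pushforwards.

Their main theorem \citep[Theorem~1]{zhang}\footnote{Statements and numbering
are those of arXiv:2111.11328.} bounds the expected error made when both
distributions are replaced by empirical measures. Its proof has three separate
branches: one for the MMD penalties, one for the distortion of each map, and
one for the cross distortion. Each branch reduces its term to a different kind
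of process and then quotes a maximal inequality for that process.

We show that a single elementary argument replaces the three branches together
with the results that they quote. When a tensor power of a centered empirical
measure is expanded, every term in which some sample appears exactly once has
mean zero. The total weight of the other terms is a birthday-problem
probability. This gives the moment bounds for the MMDs and for the distortions
at once, and chaining turns them into the required entropy integrals.

This note makes two contributions:
\begin{itemize}
\item We prove the estimation bound (Theorem~\ref{thm:main} in
Section~\ref{sec:rates}) with the original hypotheses and entropy integrals.
The entire proof is in Appendices~\ref{app:main} and~\ref{app:lemmas}.
\item We correct the constant. The original statement declares it universal,
which fails on a two-point space. Proposition~\ref{prop:sharp} shows that the
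constant we obtain is the best possible, up to a universal factor.
\end{itemize}

\section{Background and Preliminaries}

\subsection{Notations}

Throughout, $(\cX,d_\cX)$ and $(\cY,d_\cY)$ are compact metric spaces carrying
Borel probability measures $P$ and $Q$. We fix nonempty classes $\cF$ and
$\cG$ of Borel maps $\cX\to\cY$ and $\cY\to\cX$. They carry the metrics
$d_\cF(f,f'):=\sup_x d_\cY(f(x),f'(x))$ and
$d_\cG(g,g'):=\sup_y d_\cX(g(y),g'(y))$. The image of $P$ under $f$ is
$f_\sharp P$.

A $\tau$-cover of a metric space $(T,d)$ is a subset whose open $\tau$-balls
cover $T$, and $N(T,d,\tau)$ is the least size of one. We write
$\nu(h):=\int h\dd\nu$ for a finite signed measure $\nu$, and
$\|U\|_p:=(\EE|U|^p)^{1/p}$ for a random variable $U$. The supremum norm of a
function is $\|\cdot\|_\infty$, and $a\wedge b$ is the smaller of $a$ and $b$.
The symbol $\lesssim$ hides only universal constants.

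\subsection{Generalized MMD}

Let $k_\cX$ and $k_\cY$ be continuous positive definite kernels on $\cX$ and
$\cY$. The MMD on $\cX$ \citep{gretton} is
\begin{equation}\label{eq:mmd}
\MMD_\cX(P,P'):=\big((P-P')^{\otimes2}(k_\cX)\big)^{1/2},
\end{equation}
and likewise on $\cY$. It is a seminorm of $P-P'$, so it obeys the triangle
inequality. We will not need the kernels to be characteristic.

For independent $X,X'\sim P$ and $Y,Y'\sim Q$, the distortion of $(f,g)$ is
\begin{equation}\label{eq:delta}
\begin{split}
\Delta_1(f,g;P,Q):={}&\EE\big|d_\cX(X,X')-d_\cY(f(X),f(X'))\big|\\
&+\EE\big|d_\cX(g(Y),g(Y'))-d_\cY(Y,Y')\big|\\
&+\EE\big|d_\cX(X,g(Y))-d_\cY(f(X),Y)\big|.
\end{split}
\end{equation}

\begin{definition}[GMMD, \citealp{zhang}]
Given $\lambda_x,\lambda_y>0$, let
\[
\cL_{P,Q}(f,g):=\Delta_1(f,g;P,Q)+\lambda_x\MMD_\cX(P,g_\sharp Q)
+\lambda_y\MMD_\cY(f_\sharp P,Q).
\]
The GMMD is $\UD(P\|Q):=\inf_{f\in\cF,\,g\in\cG}\cL_{P,Q}(f,g)$.
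\end{definition}

\section{GMMD Empirical Estimation Rates}\label{sec:rates}

\subsection{The Estimation Bound}

Let $P_n$ and $Q_m$ be the empirical measures of mutually independent samples
$X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_m\sim Q$. The quantity to be bounded is
\[
\err_{n,m}:=\EE\big|\UD(P\|Q)-\UD(P_n\|Q_m)\big|.
\]
Let $C>0$ bound $|k_\cX|$ and $|k_\cY|$, and let $K>0$ bound the diameters of
$\cX$ and $\cY$. Put $\cF_{k_\cY}:=\{k_\cY\circ(f,f):f\in\cF\}$ and
$\cG_{k_\cX}:=\{k_\cX\circ(g,g):g\in\cG\}$. The entropy integrals of
\citet{zhang} are
\begin{align*}
\delta_n(\cF_{k_\cY})&:=\inf_{\alpha>0}\Big(\alpha+\frac1n\int_\alpha^{2C}
\log N(\cF_{k_\cY},\|\cdot\|_\infty,\tau)\dd\tau\Big)^{1/2},\\
\delta_{n,m}(\cF,\cG)&:=\inf_{\alpha>0}\Big(\alpha+\frac1{\sqrt{n\wedge m}}
\int_\alpha^K\sqrt{\log N(\cF,d_\cF,\tau)+\log N(\cG,d_\cG,\tau)}\dd\tau\Big),
\end{align*}
and $\delta_m(\cG_{k_\cX})$, which is given by the first formula with
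$(m,\cG_{k_\cX})$ in place of $(n,\cF_{k_\cY})$. Set
\begin{align*}
\cE_{n,m}&:=\lambda_y\delta_n(\cF_{k_\cY})+\lambda_x\delta_m(\cG_{k_\cX})
+\delta_{n,m}(\cF,\cG),\\
B_{n,m}&:=\cE_{n,m}+\lambda_x\sqrt{C/n}+\lambda_y\sqrt{C/m}+K/(n\wedge m).
\end{align*}
Thus $B_{n,m}$ is exactly the right-hand side of their theorem.

\begin{theorem}\label{thm:main}
Let $\cF$ and $\cG$ be compact in $d_\cF$ and $d_\cG$, and put
\[
\sigma:=(\lambda_x+\lambda_y)\sqrt C+K,\qquad
\kappa:=\frac{\sigma}{(\lambda_x\wedge\lambda_y)\sqrt C}.
\]
For all $n,m\ge1$:
\begin{enumerate}
\item $\err_{n,m}\lesssim\cE_{n,m}+\sigma/\sqrt{n\wedge m}$.
\item Consequently, $\err_{n,m}\lesssim\kappa B_{n,m}$.
\item If $\cF$ and $\cG$ contain all constant maps, as Lipschitz balls do, then
$\err_{n,m}\lesssim B_{n,m}$.
\end{enumerate}
The same bounds hold for
$\EE\sup_{f,g}|\cL_{P_n,Q_m}(f,g)-\cL_{P,Q}(f,g)|$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Part~2 is the inequality of
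\citet{zhang} for arbitrary compact classes, with a constant that does not
depend on the sample sizes, the distributions, or the classes. Under their
convention for $\lesssim$, their statement asserts it without the factor
$\kappa$. The next result, proved in Appendix~\ref{app:sharp}, shows that this
factor is unavoidable.

\begin{proposition}[Optimality of the constants]\label{prop:sharp}
For any $\lambda_x,\lambda_y,C,K>0$, there is an instance on two-point spaces,
with fully supported measures, characteristic kernels, and singleton classes,
for which $\cE_{n,m}=0$ and
\[
\liminf_{n\wedge m\to\infty}\sqrt{n\wedge m}\;\err_{n,m}\ge\frac\sigma6,
\qquad
\sup_{n,m}\frac{\err_{n,m}}{B_{n,m}}\ge\frac\kappa6 .
\]
\end{proposition}

\begin{remark}[Source of the correction]
An entropy integral controls the oscillation of a process over a class, so the
size of the process at one point must be added to it. For the distortion this
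can be of order $K/\sqrt{n\wedge m}$, a term missing from Lemma~3 of
\citet{zhang}. Their Lemma~2 does produce the corresponding terms
$\lambda_y\sqrt{C/n}$ and $\lambda_x\sqrt{C/m}$ for the MMDs, but these are
absent from $B_{n,m}$. The rates in their Corollary~1 are unaffected, since the
constants there may depend on $\lambda_x,\lambda_y,C,K$.
\end{remark}

\subsection{Relation to Past Works}

\paragraph{The original proof.}
The only earlier proof that we know of is that of \citet{zhang}. We keep its
opening triangle inequality, \eqref{eq:split} below, and its observation that
the distortion integrands are Lipschitz in the maps. That proof continues as
follows.
\begin{itemize}
\item The MMD terms are symmetrized in the kernel's Hilbert space. The diagonal
is removed, and a bound on Rademacher chaos complexity is applied
\citep[Lemma~A.2]{sriperumbudur}.
\item The first two terms of \eqref{eq:delta} are converted to $U$-processes,
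randomized \citep[Theorem~3.5.3]{delapena}, shown to be conditionally
sub-Gaussian, and bounded by Dudley's integral
\citep[Theorem~5.22]{wainwright}.
\item The third term is regrouped into cyclically shifted blocks of independent
pairs, and a maximal inequality for empirical processes is applied \citep{vdv}.
\end{itemize}
Lemmas~\ref{lem:moments} and~\ref{lem:chaining}, which we prove in full,
replace all these steps and all four quoted results. They act directly on the
error terms. Diagonals, unequal sample sizes, and the cross distortion need no
separate treatment.

\paragraph{Related uniform bounds.}
\citet{hur} study a similar two-map objective, using chaining for Gaussian
quadratic forms and pseudo-dimension bounds. \citet{ni}, building on
\citet{maurer}, bound kernel two-sample statistics uniformly over
Euclidean-valued maps in terms of Gaussian complexity. The hypotheses and
complexity measures in these works differ from those of
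Theorem~\ref{thm:main}.

\paragraph{Moments and chaining.}
Our two tools are classical. Discarding terms with an unrepeated index is the
usual moment method for von Mises statistics \citep[Chapter~6]{serfling}.
Exponential bounds of the order given by Lemma~\ref{lem:moments} go back to
\citet{borisov}, and \citet{ruzankin} relaxed the i.i.d.\ assumption. The
counting argument closest to ours is that of \citet{jabin} for mean-field
particle systems. The split into a linear and a quadratic part is in the manner
of \citet{hoeffding}. Chaining is due to Kolmogorov and \citet{dudley}, the use
of moments to bound the maxima follows \citet{pisier}, and entropy integrals
for degenerate $U$-processes appear in \citet{nolan}. Merging the three
distortions is suggested by the two-map formula for the Gromov-Hausdorff
distance \citep{kalton}, where the graphs of $f$ and $g$ form one
correspondence. Our contribution is the reduction of the whole theorem to one
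weighted count, and the determination of its constant.

\section{Conclusion}

The GMMD estimation bound follows from a moment estimate for tensor powers of a
centered empirical measure, followed by chaining. The two kinds of entropy
integral in the bound are the cases $s=1$ and $s=1/2$ of one inequality.
Keeping track of the point where the chain starts gives the optimal order of
the constant. Whether the entropy terms are sharp for particular classes and
kernels is a separate question, which we have not addressed.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Two infima differ by at most the supremum distance between the objectives, so
it suffices to bound the expectation of that distance. By the triangle
inequality,
\begin{equation}\label{eq:split}
\begin{split}
\sup_{f,g}\big|\cL_{P_n,Q_m}-\cL_{P,Q}\big|
\le{}&\lambda_x\MMD_\cX(P_n,P)
+\lambda_x\sup_g\MMD_\cX(g_\sharp Q_m,g_\sharp Q)\\
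&+\lambda_y\MMD_\cY(Q_m,Q)
+\lambda_y\sup_f\MMD_\cY(f_\sharp P_n,f_\sharp P)\\
&+\sup_{f,g}\big|\Delta_1(f,g;P_n,Q_m)-\Delta_1(f,g;P,Q)\big|.
\end{split}
\end{equation}

All five terms fit the following setting. Take finitely many independent
variables $Z_i\sim R_i$ in a measurable space $\cZ$, and weights
$0\le w_i\le1/r$ that sum to one. Put $\hat R:=\sum_iw_i\delta_{Z_i}$ and
$R:=\sum_iw_iR_i$. Define two random signed measures on $\cZ^2$, indexed by
their rate of decay in $r$:
\[
V_1:=(\hat R-R)^{\otimes2},\qquad V_{1/2}:=\hat R^{\otimes2}-R^{\otimes2}.
\]
Both satisfy $|V_s(h)|\le4\|h\|_\infty$. The next two lemmas are proved in
Appendix~\ref{app:lemmas}.

\begin{lemma}[Moments]\label{lem:moments}
For $s\in\{1/2,1\}$, every even $p\ge2$, and every bounded measurable $h$ on
$\cZ^2$,
\[
\|V_s(h)\|_p\le32\,(p/r)^s\,\|h\|_\infty .
\]
In particular, $\EE|V_s(h)|\lesssim r^{-s}\|h\|_\infty$.
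\end{lemma}

\begin{lemma}[Chaining]\label{lem:chaining}
Let $\cT$ be a class of bounded measurable functions on $\cZ^2$ that is totally
bounded in $\|\cdot\|_\infty$. For $s\in\{1/2,1\}$ and any $h_0\in\cT$,
\[
\EE\sup_{h\in\cT}|V_s(h)|\lesssim\EE|V_s(h_0)|
+\inf_{\alpha>0}\Big(\alpha+r^{-s}\int_\alpha^\infty
\big(\log N(\cT,\|\cdot\|_\infty,\tau)\big)^s\dd\tau\Big).
\]
\end{lemma}

The classes used below are totally bounded, because $\cF$ and $\cG$ are compact
and the kernels and metrics are uniformly continuous. Every supremum can
therefore be taken over a countable dense set, and is measurable. The upper
limits $2C$ and $K$ in the entropy integrals may be replaced by $\infty$, since
the covering numbers equal one beyond them.

\medskip\noindent\underline{Step 1 -- The MMD terms:}
Take $\hat R=P_n$ and $r=n$. By \eqref{eq:mmd},
\[
\MMD_\cY(f_\sharp P_n,f_\sharp P)^2=V_1\big(k_\cY\circ(f,f)\big).
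\]
Jensen's inequality and the two lemmas, with $s=1$ and $\cT=\cF_{k_\cY}$, give
\begin{equation}\label{eq:step1}
\EE\sup_f\MMD_\cY(f_\sharp P_n,f_\sharp P)
\le\Big(\EE\sup_{h\in\cT}V_1(h)\Big)^{1/2}
\lesssim\delta_n(\cF_{k_\cY})+\sqrt{C/n}.
\end{equation}
Likewise $\EE\,\MMD_\cX(P_n,P)\le(\EE V_1(k_\cX))^{1/2}\lesssim\sqrt{C/n}$.
Exchanging the two spaces bounds the other two MMD terms.

\medskip\noindent\underline{Step 2 -- The distortion:}
Pool the samples in the disjoint union $\cZ=\cX\sqcup\cY$, taking
\[
\hat R=\tfrac12(P_n+Q_m),\qquad R=\tfrac12(P+Q),\qquad r=n\wedge m.
\]
Let $h_{f,g}:\cZ^2\to[0,K]$ equal the three integrands of \eqref{eq:delta} on
$\cX\times\cX$, $\cY\times\cY$, and $\cX\times\cY$, respectively, and vanish on
$\cY\times\cX$. Then
\[
\Delta_1(f,g;P_n,Q_m)-\Delta_1(f,g;P,Q)=4V_{1/2}(h_{f,g}).
\]
Each integrand contains two evaluations of the maps, so the triangle inequality
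gives
\[
\|h_{f,g}-h_{f',g'}\|_\infty\le2\max\{d_\cF(f,f'),d_\cG(g,g')\}.
\]
Hence $\cT=\{h_{f,g}:f\in\cF,g\in\cG\}$ satisfies
$N(\cT,\|\cdot\|_\infty,2\tau)\le N(\cF,d_\cF,\tau)N(\cG,d_\cG,\tau)$. Applying
the two lemmas with $s=1/2$, and rescaling $\alpha$ and $\tau$ by $2$, we get
\begin{equation}\label{eq:step2}
\EE\sup_{f,g}\big|\Delta_1(f,g;P_n,Q_m)-\Delta_1(f,g;P,Q)\big|
\lesssim\delta_{n,m}(\cF,\cG)+K/\sqrt{n\wedge m}.
\end{equation}
Inserting Steps 1 and 2 into \eqref{eq:split} proves part~1.

\medskip\noindent\underline{Step 3 -- Comparison with $B_{n,m}$:}
Part~2 follows from part~1, because $\kappa\ge1$ and
\[
\sigma/\sqrt{n\wedge m}\le
\kappa\big(\lambda_x\sqrt{C/n}+\lambda_y\sqrt{C/m}\big).
\]

For part~3, it suffices to remove the last terms of \eqref{eq:step1}, of its
analogue for $\cG$, and of \eqref{eq:step2}. In Step~1, take $h_0$ to come from
a constant map. Then $h_0$ is constant and $V_1(h_0)=0$, which removes the
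first two. In Step~2 we have $\|h_{f,g}\|_\infty\le D$, where $D\le K$ is the
larger of the two diameters, so the last term can be replaced by $D/\sqrt r$
with $r=n\wedge m$. One of the classes contains two constant maps at distance
$D$, and its covering number is thus at least $2$ for $\tau<D/2$. Since
$c:=\sqrt{(\log2)/r}\le1$,
\[
\delta_{n,m}(\cF,\cG)\ge
\inf_{\alpha>0}\big(\alpha+c\max\{D/2-\alpha,0\}\big)\ge cD/2 .
\]
So $D/\sqrt r\lesssim\delta_{n,m}(\cF,\cG)$, which removes the third. \qed

\subsection{Complementary Proofs for Theorem \ref{thm:main}}\label{app:lemmas}

\subsubsection{Proof of Lemma \ref{lem:moments}}

Write $\xi:=\hat R-R=\sum_iw_i\eta_i$, where $\eta_i:=\delta_{Z_i}-R_i$. We
claim that for even $q\ge2$ and measurable $H:\cZ^q\to[-1,1]$,
\begin{equation}\label{eq:count}
\big|\EE\,\xi^{\otimes q}(H)\big|\le(16q/r)^{q/2}.
\end{equation}
Expand
\[
\xi^{\otimes q}(H)=\sum_{i_1,\dots,i_q}w_{i_1}\cdots w_{i_q}\,
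(\eta_{i_1}\otimes\dots\otimes\eta_{i_q})(H).
\]
Each integral on the right is at most $2^q$ in absolute value. If an index $i$
occurs in it exactly once, it has the form $u(Z_i)-R_i(u)$, where the function
$u$ is determined by the other samples. It then has mean zero.

The total weight of the remaining tuples is the probability that, among $q$
independent draws from $(w_i)$, no value occurs exactly once. On that event at
least $q/2$ draws repeat an earlier value. Given the past, a draw is a repeat
with probability at most $q/r$. There are at most $2^q$ sets of $q/2$
positions, so the event has probability at most $2^q(q/r)^{q/2}$. Multiplying
by $2^q$ proves \eqref{eq:count}.

Now assume, by homogeneity, that $\|h\|_\infty\le1$. Since
$V_1(h)^p=\xi^{\otimes2p}(h^{\otimes p})$, the case $q=2p$ of \eqref{eq:count}
gives $\|V_1(h)\|_p\le32p/r$. Next, expanding $(R+\xi)^{\otimes2}$ yields
\[
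V_{1/2}(h)=2\xi(v)+V_1(h),\qquad
v(z):=\tfrac12\int\big(h(z,z')+h(z',z)\big)\dd R(z').
\]
Here $\|v\|_\infty\le1$, so \eqref{eq:count} with $q=p$ and $H=v^{\otimes p}$
gives $\|\xi(v)\|_p\le4\sqrt{p/r}$. Bounding a minimum by the geometric mean,
we conclude that
\[
\|V_{1/2}(h)\|_p\le8\sqrt{p/r}+\min\{4,\,32p/r\}\le20\sqrt{p/r}.
\]
\qed

\subsubsection{Proof of Lemma \ref{lem:chaining}}

Consider $M\ge2$ functions $h_1,\dots,h_M$ with $\|h_i\|_\infty\le\tau$, and
take $p=2\lceil\log M\rceil$. Then $p\le4\log M$ and $M^{1/p}\le2$, so
Lemma~\ref{lem:moments} gives
\begin{equation}\label{eq:max}
\EE\max_{i\le M}|V_s(h_i)|\le\Big(\sum_{i\le M}\EE|V_s(h_i)|^p\Big)^{1/p}
\lesssim\tau\,r^{-s}(\log M)^s .
\end{equation}

Fix $\alpha>0$ and put $\tau_j:=2^j\alpha$. For $j\ge1$, let $T_j$ be a
smallest $\tau_j$-cover of $\cT$, and let $\pi_jh$ be a point of $T_j$ nearest
to $h$. Let $J\ge1$ be the first index with $|T_J|=1$. Writing
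$\osc(T):=\sup_{h,h'\in T}|V_s(h-h')|$, we have $\osc(T_J)=0$ and
\[
\osc(\cT)\le\osc(T_1)+8\tau_1,\qquad
\osc(T_j)\le\osc(T_{j+1})+2\max_{h\in T_j}|V_s(h-\pi_{j+1}h)|.
\]
Summing these inequalities and applying \eqref{eq:max},
\[
\EE\osc(\cT)\lesssim\alpha+r^{-s}\sum_{j=1}^{J-1}\tau_{j+1}(\log|T_j|)^s
\le\alpha+4r^{-s}\int_\alpha^\infty
\big(\log N(\cT,\|\cdot\|_\infty,\tau)\big)^s\dd\tau .
\]
The last step uses $\tau_{j+1}=4(\tau_j-\tau_{j-1})$ and
$|T_j|\le N(\cT,\|\cdot\|_\infty,\tau)$ for $\tau\le\tau_j$. Finally,
$\sup_{h\in\cT}|V_s(h)|\le|V_s(h_0)|+\osc(\cT)$, and $\alpha$ was arbitrary.
\qed

\subsection{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

Let $\cX=\cY=\{0,1\}$, with the two points at distance $K$, and let both
kernels be $C\mathbf 1\{x=x'\}$. The MMD between Bernoulli laws with parameters
$a$ and $b$ is then $\sqrt{2C}\,|a-b|$. Let $P=Q$ be Bernoulli with parameter
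$1/4$, and put $a:=P_n(\{1\})$ and $b:=Q_m(\{1\})$.

By the central limit theorem and the boundedness of second moments,
$\sqrt n\,\EE|a-\frac14|$ and $\sqrt m\,\EE|b-\frac14|$ tend to
$\sqrt{3/(8\pi)}>1/3$. Applying Jensen's inequality conditionally on the
smaller sample, we obtain, for all real $c_1,c_2$,
\begin{equation}\label{eq:clt}
\liminf_{n\wedge m\to\infty}\sqrt{n\wedge m}\;
\EE\big|c_1(a-\tfrac14)+c_2(b-\tfrac14)\big|\ge\frac{|c_1|\wedge|c_2|}3 .
\end{equation}
We consider two choices of singleton classes. Both have $\cE_{n,m}=0$.

If both maps are the identity, then $\UD(P\|Q)=0$ and
$\UD(P_n\|Q_m)=(\lambda_x+\lambda_y)\sqrt{2C}\,|a-b|$. By \eqref{eq:clt}, the
lower limit of $\sqrt{n\wedge m}\,\err_{n,m}$ is at least
$(\lambda_x+\lambda_y)\sqrt C/3$.

If both maps are identically $0$, then
\[
\UD(P_n\|Q_m)=K\big(2a(1-a)+2b(1-b)+a+b-2ab\big)
+\sqrt{2C}\,(\lambda_xa+\lambda_yb).
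\]
At $(\frac14,\frac14)$ this polynomial equals $\UD(P\|Q)$, and both of its
partial derivatives are at least $3K/2$. The quadratic remainder has expected
absolute value $O(K/(n\wedge m))$. By \eqref{eq:clt}, the lower limit is at
least $K/2$.

One of the two choices therefore has lower limit at least $\sigma/6$. For that
choice, let the sample sizes grow with $m=n^2$ if $\lambda_x\le\lambda_y$, and
with $n=m^2$ otherwise. Then
$\sqrt{n\wedge m}\,B_{n,m}\to(\lambda_x\wedge\lambda_y)\sqrt C$, so the lower
limit of $\err_{n,m}/B_{n,m}$ along this sequence is at least $\kappa/6$. \qed

\end{document}
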